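# DP-FedFlat: Dimension-Free and Nearly Instance-Optimal Private Nonconvex Federated Learning Through Annealed Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware training and personal heads are reported to improve differentially private federated learning (DPFL), and the usual explanation is that flat minima tolerate noise. We prove this explanation, and a converse, for arbitrary bounded Lipschitz nonconvex losses. Suppose that a minimum tolerates Gaussian noise of size $s$ per coordinate and lies within distance $Ks$ of the initialization. Our clip-and-noise method, DP-FedFlat, reaches its loss up to $\alpha$ with $\widetilde O(K/\sqrt{\alpha\rho})$ clients under $\rho$-zero-concentrated privacy, in any dimension. Accuracy requires that clients be similar after personalization and solve their local problems globally. Privacy requires neither. Conversely, any coordinate-free algorithm with this privacy guarantee can succeed only where a flat minimum exists. On every individual loss, a local-entropy version of our method needs at most $\widetilde O(\alpha^{-1/2})$ times as many clients as the best such algorithm. For rotation-invariant loss classes, flatness is necessary under $(\epsilon,\delta)$-privacy as well.

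## 1 Introduction

In DPFL, clients train locally, and the server releases a noisy average of their clipped updates [2]. Noise enters every shared coordinate, so its cost grows with the model. For general nonconvex losses in dimension $d$, the number of samples needed to approach the minimum privately is nearly linear in $d$ [5].

Zhang, Guo and Gong [1], following Shi et al. [3], proposed to reduce this cost by combining sharpness-aware minimization (SAM) [4] with personal heads. They argue that personalization makes the clients agree, that the clients' flat models then average to a flat model, and that this model survives the noise. Their experiments support the argument, but their theorem does not establish it. It bounds gradient norms, its privacy term grows polynomially with $d$, and the SAM radius appears only in an error term.

Two questions therefore remain. Can sharpness-aware averaging remove the dimension from a guarantee on the loss itself? Could some different private method do much better?

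We answer both for Gaussian notions of sharpness. The main obstacle is that even nearly identical clients may choose different basins, and the average of their models may then be useless. We show that the privacy noise itself resolves such disagreements, provided that the SAM radius matches the noise still to be added.

Our contributions are as follows.

- We propose DP-FedFlat and prove that it competes with every flat minimum of a nonconvex loss. The bound contains no dimension and no noise term (Theorems 1 and 2, Corollary 1).
- We show that, on any single loss, the success of a coordinate-free algorithm with concentrated privacy implies a flat minimum. Hence the local-entropy version of DP-FedFlat is nearly instance-optimal in the number of clients (Theorem 3, Corollary 2).
- We show that every $(\epsilon,\delta)$-privately learnable rotation-invariant class has flat minima. Hence the SAM version learns every such class, with polynomial and dimension-free overhead (Theorem 4, Corollary 3).

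Section 2 fixes the setting, and Section 3 describes the method. Section 4 analyzes it, and Section 5 gives the converses. Section 6 discusses earlier work, and Section 7 concludes with the limitations. The remaining proofs are in the appendices.

## 2 Preliminaries

| Notation | Meaning |
|---|---|
| $N$, $m$, $d$ | Clients, examples per client, shared parameters |
| $f_i$, $L$ | Personalized loss of client $i$, target loss |
| $g$ | A fresh $\mathcal N(0,I_d)$ vector |
| $\sigma$, $s$ | Initialization scale, initial smoothing radius |
| $\lambda$, $\gamma$, $T$ | Proximal weight, server step, number of rounds |
| $\ell$ | The product $\gamma T$ |

Unspecified constants are absolute, and $\widetilde O$ never hides a dependence on $d$. All functions and selections are assumed measurable.

### 2.1 Federated Learning with Personal Heads

Client $i$ has a training loss $F_i(\phi,h)\in[0,1]$, where $\phi\in\mathbb R^d$ is shared and the head $h$ stays on the device. Its *personalized loss* is
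$$f_i(\phi)=\inf_h F_i(\phi,h).$$
The goal is to make a target loss $L(\phi)$ small. The main example is $L=\frac1N\sum_i\mathbb E f_i$; the generalization gap of the heads is a separate matter that we do not treat. The origin is a public starting model, such as a pretrained one.

### 2.2 Sharpness

Write $f^{(s)}(\phi)=\mathbb E f(\phi+sg)$. This is the average-direction form of the SAM loss [7].

**Definition 1 (Flatness).** Let $K\ge1$. A loss $L$ is *$(K,c)$-flat* if there are $\sigma\ge0$, $s>0$ and jointly distributed vectors $x\sim\mathcal N(0,\sigma^2I)$ and $v$ such that
$$\mathbb E\|v\|^2\le K^2s^2,\qquad \mathbb E L^{(s)}(x+v)\le c .$$

For $\sigma=0$, it suffices that one point of norm at most $Ks$ have smoothed loss at most $c$. For example, let $L$ be smooth with $\operatorname{tr}\nabla^2L\le S$, and let $\|\phi^*\|\le R$. Then $L^{(s)}\le L+s^2S/2$, so $L$ is $(K,L(\phi^*)+\alpha)$-flat with $K=\max\{1,R\sqrt{S/(2\alpha)}\}$.

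For $\lambda\in(0,1]$ and a probability measure $Q$ on $\mathbb R^d$, put
$$J_f(Q;x,s)=\mathbb E_Qf+\lambda\,\mathrm{KL}\big(Q\,\|\,\mathcal N(x,s^2I)\big).$$
We minimize this cost over one of two families, and write $V(x,s)$ for the minimum when $f=L$.

- **Version S (SAM).** $Q$ ranges over the Gaussians $\mathcal N(\phi,s^2I)$, so
$$V^{\mathrm S}(x,s)=\min_\phi\Big\{L^{(s)}(\phi)+\frac{\lambda}{2s^2}\|\phi-x\|^2\Big\}.$$
- **Version E (local entropy [8]).** $Q$ is unrestricted. By the Gibbs variational formula,
$$V^{\mathrm E}(x,s)=-\lambda\log\mathbb E\,e^{-L(x+sg)/\lambda}\le V^{\mathrm S}(x,s).$$

In both versions a minimizer has KL term at most $1/\lambda$, because $Q=\mathcal N(x,s^2I)$ costs at most $1$.

### 2.3 Differential Privacy

Two datasets are neighbors if they differ by replacing one client's data.

**Definition 2.** An algorithm is *$(\epsilon,\delta)$-DP* if its output laws $P,P'$ on neighbors satisfy $P(A)\le e^\epsilon P'(A)+\delta$ for every event $A$. It is *$\rho$-zCDP* if their Rényi divergence of every order $a>1$ is at most $a\rho$.

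**Lemma 1 ([6]).** Adding $\mathcal N(0,\nu^2I)$ to a query of $\ell_2$-sensitivity $\psi$ is $\psi^2/(2\nu^2)$-zCDP. These parameters add under adaptive composition. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, and its output laws on datasets that differ in $k$ clients have KL divergence at most $\rho k^2$.

### 2.4 Attack Model and Privacy Goal

The noisy average is computed by a trusted aggregator. The adversary sees every broadcast model and may know the data of all clients but one. We require privacy for the entire sequence of broadcasts. Heads are never released.

## 3 Methodology

### 3.1 Smoothing Accounts for the Noise

Suppose that the noise still to be added has variance $s^2$ per coordinate, and that one round adds a fraction $\gamma$ of it. Then
$$\mathbb E\,L^{(s\sqrt{1-\gamma})}(\phi+\sqrt\gamma\,sg)=L^{(s)}(\phi).\tag{1}$$
So if the radius shrinks as the noise is spent, the noise does not increase the smoothed loss in expectation.

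### 3.2 The Noise Resolves Disagreement

Consider two equally good basins at $z$ and $-z$. Arbitrarily small differences in data can send half of the clients to each basin, and their average is then $0$. Flatness and similarity do not prevent this.

The server should therefore take only a short step toward the average. With step $\gamma$, a disagreement of length $r$ costs order $\gamma r^2$. Meanwhile the noise moves the model by order $\sqrt\gamma$ toward one of the two basins, and choosing that basin gains order $\sqrt\gamma\,r$. For small $\gamma$, the gain covers the cost of every large disagreement. Only one coordinate of the noise is involved, so the dimension does not enter. Lemma 2 makes this precise.

### 3.3 DP-FedFlat Algorithm

**Algorithm 1: DP-FedFlat**

**Input:** public parameters $\sigma,s,\lambda,\gamma,T$, and a version, S or E.

1. Draw $x_0\sim\mathcal N(0,\sigma^2I)$. Set $s_t=s(1-\gamma)^{t/2}$.
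2. For $t=0,\dots,T-1$:
   - Broadcast $x_t$.
   - Each client $i$ finds an approximate minimizer $Q_i^t$ of $J_{f_i}(\,\cdot\,;x_t,s_t)$.
   - It clips $\operatorname{mean}(Q_i^t)-x_t$ to norm at most $s_t\sqrt{2/\lambda}$ and submits the result $v_i^t$.
   - Set $x_{t+1}=x_t+\frac\gamma N\sum_iv_i^t+\sqrt\gamma\,s_tg$.
3. Release $\hat\phi=x_T+s_Tg$. Each client fits its head to $\hat\phi$.

In version S, a client runs proximal SAM, with the head refitted after the perturbation, and submits its model update. In version E, an exact solver submits a gradient step on the client's local entropy.

## 4 Theoretical Analysis

The following assumptions are used for accuracy only.

**Assumption 1 (Bounded Losses).** The functions $f_i$ and $L$ take values in $[0,1]$, and $L$ is $G$-Lipschitz.

**Assumption 2 (Similarity after Personalization).** There are nonrandom functions $L_i$ with $\sup(L_i-L)-\inf(L_i-L)\le\Delta$ such that, for each fixed $\phi$ and all $u>0$,
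$$\Pr\big(|f_i(\phi)-L_i(\phi)|>u\big)\le2e^{-2mu^2}.$$

If $F_i$ averages $m$ independent losses in $[0,1]$, McDiarmid's inequality gives the tail bound with $L_i=\mathbb Ef_i$. Personalization enters through $\Delta$. For instance, $\Delta=0$ when the clients' distributions differ by label permutations that the heads can absorb.

**Assumption 3 (Local Solver).** Each $Q_i^t$ belongs to the chosen family, has KL term at most $1/\lambda$, and has cost within $\tau$ of the infimum over that family.

### 4.1 Convergence Analysis

#### 4.1.1 Technical Challenges

There are two difficulties. First, similar objectives need not have nearby minimizers, so we cannot bound the distance between clients. We instead use $V(x_t,s_t)$ as a potential and charge each client only for the suboptimality of its proposal. Second, the iterates depend on the data, and uniform convergence over $\mathbb R^d$ would bring back the dimension. We avoid it by bounding the information that the trajectory carries about the data.

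#### 4.1.2 Convergence of DP-FedFlat

**Lemma 2 (One Round).** Let $L$ take values in $[0,1]$, and let $0<\gamma\le\lambda/400$. Fix $x$, $s$ and either version. Let $Q_1,\dots,Q_N$ be members of the family with KL terms at most $1/\lambda$. Put
$$v_i=\operatorname{mean}(Q_i)-x,\qquad \bar v=\frac1N\sum_iv_i,\qquad e_i=J_L(Q_i;x,s)-V(x,s).$$
Then
$$\mathbb E\,V\big(x+\gamma\bar v+\sqrt\gamma\,sg,\ s\sqrt{1-\gamma}\big)\le V(x,s)+\frac4{\lambda N}\sum_i(e_i+8\gamma)^2 .$$

*Proof.* We treat version S here and version E in Appendix A. After an affine change of variables, $x=0$ and $s=1$. Write $V=V(0,1)$, and let $V'$ be the random value on the left. Let $v^*$ minimize $X(v)=L^{(1)}(v)+\frac\lambda2\|v\|^2$, and set $r_i=\|v_i-v^*\|\le\sqrt{8/\lambda}$. With $\lambda'=\lambda/(1-\gamma)$, define
$$Y(v)=L^{(1)}(v)+\tfrac{\lambda'}2\|v-\gamma\bar v\|^2 .$$
The identity
$$\frac{\|v-\gamma\bar v\|^2}{1-\gamma}=\|v\|^2+\frac{\gamma}{1-\gamma}\|v-\bar v\|^2-\gamma\|\bar v\|^2$$
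gives
$$Y(v)\le X(v)+\lambda\gamma\|v-\bar v\|^2.\tag{2}$$
We bound $V'$ with two different candidates.

*Staying in one basin.* Use $\phi=v^*+\sqrt\gamma g$. By (1),
$$\mathbb EV'\le Y(v^*).\tag{3}$$

*Letting the noise choose.* Fix $i$ with $r_i>0$, and put $w=(v_i-v^*)/r_i$. Write $g=aw+g_\perp$, where $a\sim\mathcal N(0,1)$ is independent of $g_\perp$. Use $\phi=v+\sqrt\gamma g_\perp$, with $v=v_i$ if $a>0$ and $v=v^*$ otherwise.

Given $a$, the expected loss term is the mean of $L$ under $\mathcal N(v,I-\gamma ww^\top)$. The density of $\mathcal N(v,I)$ is at least $\sqrt{1-\gamma}$ times the density of this law. Their total variation distance is therefore at most $\gamma$, and the loss term is at most $L^{(1)}(v)+\gamma$.

The penalty equals
$$\tfrac{\lambda'}2\|v-\gamma\bar v\|^2-\lambda'\sqrt\gamma\,a\langle v-\gamma\bar v,w\rangle+\tfrac{\lambda'}2\gamma a^2 .$$
Here $\mathbb E[a\langle v-\gamma\bar v,w\rangle]=r_i/\sqrt{2\pi}$ and $\lambda\le\lambda'\le2$. Hence
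$$\mathbb EV'\le\frac{Y(v^*)+Y(v_i)}2+2\gamma-\frac{\lambda\sqrt\gamma\,r_i}{\sqrt{2\pi}}.\tag{4}$$
By (3), this also holds when $r_i=0$.

*Combining the candidates.* For every $i$, (2)–(4) give
$$\mathbb EV'-V\le\lambda\gamma\big(\|v^*-\bar v\|^2+\|v_i-\bar v\|^2\big)+\min\Big\{0,\ \frac{e_i}2+2\gamma-\frac{\lambda\sqrt\gamma\,r_i}{\sqrt{2\pi}}\Big\}.$$
Average over $i$. The sum of the two squared norms averages to $\frac1N\sum_ir_i^2$. Also $\sqrt\gamma\,r_i\le\sqrt{0.02}\le1/\sqrt{2\pi}-1/4$. Therefore
$$\mathbb EV'-V\le\frac1N\sum_i\min\Big\{\lambda\gamma r_i^2,\ \frac{e_i}2+2\gamma-\frac{\lambda\sqrt\gamma\,r_i}4\Big\}.$$
If the second entry is positive, then $\lambda\sqrt\gamma\,r_i<2e_i+8\gamma$. The first entry is then at most $4(e_i+4\gamma)^2/\lambda$. ∎

**Theorem 1 (Convergence of Algorithm 1).** Let Assumptions 1–3 hold, and suppose that
$$\tau+\Delta+2\sqrt{\frac{\ell+3}{\lambda m}}\ \le\ \gamma\ \le\ \frac\lambda{400}.$$
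Then, in either version,
$$\mathbb EL(\hat\phi)\le\mathbb EV(x_0,s)+\frac{324\,\ell\gamma}\lambda+\frac{G^2s^2e^{-\ell}}{2\lambda}.$$

*Proof.* See Appendix A. ∎

**Remark 1.** The first term is the global optimum of the sharpness-aware objective. The second is the price of disagreement, and the third is the price of stopping at a positive radius. No term is charged for the noise. The Lipschitz constant affects the required $\ell$ only logarithmically.

### 4.2 Privacy Analysis

**Theorem 2 (Privacy Guarantee).** For arbitrary losses and arbitrary local solvers, the sequence $(x_0,\dots,x_T,\hat\phi)$ is $4\ell/(\lambda N^2)$-zCDP.

*Proof.* Given the past, round $t$ has sensitivity at most $2\gamma s_t\sqrt{2/\lambda}/N$ and noise variance $\gamma s_t^2$. By Lemma 1 it is $4\gamma/(\lambda N^2)$-zCDP. Compose the $T$ rounds. The last step is post-processing. ∎

**Corollary 1 (Flatness Is Sufficient).** For $\alpha\in(0,1]$, set
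$$\ell_0=\log\Big(e+\frac{G^2s^2}{\alpha\lambda}\Big),\qquad\gamma=\frac{\alpha\lambda}{648\,\ell_0},\qquad T=\lceil\ell_0/\gamma\rceil .$$
Let Assumptions 1–3 hold with
$$N\ge\sqrt{\frac{8\ell_0}{\lambda\rho}},\qquad\tau+\Delta\le\frac\gamma2,\qquad m\ge\frac{80\,\ell_0}{\lambda\gamma^2}.\tag{5}$$
Then Algorithm 1 is $\rho$-zCDP, and $\mathbb EL(\hat\phi)\le\mathbb EV(x_0,s)+2\alpha$.

In particular, let $L$ be $(K,c)$-flat. Take $\sigma,s$ from Definition 1 and $\lambda=\alpha/K^2$. Then either version attains $\mathbb EL(\hat\phi)\le c+3\alpha$ with
$$N=\widetilde O\Big(\frac K{\sqrt{\alpha\rho}}\Big),\qquad T=\widetilde O\Big(\frac{K^2}{\alpha^2}\Big),\qquad m=\widetilde O\Big(\frac{K^6}{\alpha^5}\Big),$$
provided that $\tau+\Delta\le\alpha^2/(1296K^2\ell_0)$.

*Proof.* We have $1\le\ell_0\le\ell\le2\ell_0$, so Theorems 1 and 2 give the first claim. Using $\phi=x+v$ from Definition 1 gives $\mathbb EV(x_0,s)\le c+\lambda K^2/2$. ∎

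## 5 Performance Limits

We now compare DP-FedFlat with other private algorithms. The parameter $B>0$ bounds the root-mean-square size of a *coordinate* of the competitor's output, so the output may have norm of order $B\sqrt d$. Let $\alpha\in(0,1/2]$, and put
$$\Lambda=(2+GB)/\alpha .$$

### 5.1 Comparison on Every Individual Loss

Call an algorithm *isotropic* if there is at least one dataset on which its output law is invariant under all orthogonal maps. Some restriction is needed, since an algorithm could have the answer built in. This one is mild. Clip-and-noise methods started at the origin, including those of [1], [2], [3], are isotropic because their output on constant losses is pure noise. An algorithm that works in every coordinate system becomes isotropic when run in a random one.

**Theorem 3 (Flatness Is Necessary).** Let $L:\mathbb R^d\to[0,1]$ be $G$-Lipschitz. Suppose that an isotropic $\rho$-zCDP algorithm, on some possibly random dataset of $n$ clients, outputs $\tilde\phi$ with
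$$\mathbb EL(\tilde\phi)\le c,\qquad\mathbb E\|\tilde\phi\|^2\le B^2d .$$
Let $\kappa=\rho n^2+C_0\log\Lambda$, where $C_0$ is a large absolute constant. Then:

(a) for $\lambda=\alpha/\kappa$, some $s\in(0,2B/\sqrt\alpha]$ has $V^{\mathrm E}(0,s)\le c+3\alpha$;

(b) $L$ is $(O(\kappa\Lambda^3),\,c+4\alpha)$-flat.

*Proof.* See Appendix B.1. ∎

**Corollary 2 (Near Instance-Optimality).** In the setting of Theorem 3, run version E with $\sigma=0$ and the parameters of part (a). Let the clients satisfy Assumptions 1–3 and the last two conditions of (5). Then DP-FedFlat is $\rho$-zCDP and attains expected loss at most $c+5\alpha$ with
$$N=\widetilde O\Big(\frac{n+\rho^{-1/2}}{\sqrt\alpha}\Big)$$
clients. The hidden factors are logarithmic in $\kappa$ and $\Lambda$.

*Proof.* Substitute $\lambda=\alpha/\kappa$ into Corollary 1. ∎

**Remark 2.** The competitor may be centralized, computationally unbounded and designed for $L$. Each of its clients may even know $L$ exactly.

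### 5.2 Comparison with All Approximately Private Learners

Theorem 3 fails under $(\epsilon,\delta)$-DP, where an answer shared exactly by $O(\log(1/\delta)/\epsilon)$ clients can be released. Flatness becomes necessary again once the learner must handle a whole class.

Let $\mathcal F$ be a class of $G$-Lipschitz functions $\mathbb R^d\to[0,1]$ that is closed under composition with orthogonal maps. For a distribution $P$ on $\mathcal F$, put $L_P=\mathbb E_{f\sim P}f$ and $L_P^*=\min_{\|\phi\|\le B}L_P(\phi)$.

**Theorem 4 (Necessity under Approximate Privacy).** Let $0<\epsilon\le1$ and $0<\delta\le(\alpha\epsilon/(20n))^2$. Suppose that an $(\epsilon,\delta)$-DP algorithm, given $n$ independent losses from any $P$ on $\mathcal F$, outputs $\tilde\phi$ with
$$\mathbb EL_P(\tilde\phi)\le L_P^*+\alpha,\qquad\mathbb E\|\tilde\phi\|^2\le B^2d .$$
Then every $L_P$ is $(K,L_P^*+14\alpha)$-flat, with $K=O(\Lambda^4(1+n\epsilon))$ and $s\le\alpha/G$.

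*Proof.* See Appendix B.2. ∎

**Corollary 3 (SAM Is a Universal Private Learner).** Under the hypothesis of Theorem 4, every $P$ has scales $\sigma,s$ for which the following holds. Version S, with exact local solvers and $\widetilde O(K^7\alpha^{-11/2}(1+\rho^{-1/2}))$ independent losses from $P$, is $\rho$-zCDP and attains expected loss at most $L_P^*+17\alpha$.

*Proof.* Split the losses into $N$ groups of size $m$, and treat each group average as a client. Hoeffding's inequality gives Assumption 2 with $\Delta=0$. Apply Corollary 1. ∎

## 6 Related Work

### 6.1 Dimension Dependence in Private Learning

Dimension-free excess risk bounds are known for convex generalized linear models [10], [11], for convex losses with a Hessian bound of small trace [12], and under restricted Lipschitz continuity [13]. DPZero [14] has nearly dimension-free nonconvex guarantees for stationarity under low effective rank. These results rest on particular structural conditions. Ours concerns the loss of arbitrary nonconvex problems, under a condition that we also show to be necessary. Gaucher et al. [15] prove a related impossibility for mean estimation with unknown covariance.

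For nonconvex excess risk, the general bounds of [5] and the oracle-efficient methods of Neel et al. [16] depend polynomially on $d$. The exponential mechanism [17] with a Gaussian base measure is dimension-free by a standard PAC-Bayes calculation and needs no similarity. That calculation asks for order $K^2$ clients, and the mechanism's privacy depends on sampling correctly from a Gibbs law of the pooled data. DP-FedFlat needs order $K$ clients and is private for any solver, but it uses more data per client. Under approximate privacy, correlated sampling can reduce the number of identically distributed, data-rich users further [18], by methods other than model averaging. Theorem 3 is in the spirit of the characterization of pure private learning by probabilistic representations [19].

### 6.2 Sharpness-Aware Minimization and Privacy

The proposal to use flatness against privacy noise comes from [1], [3], [20], [21]. DPlis [21] already smooths the loss with Gaussian perturbations, and the combination with personal heads is due to [1]. Dziugaite and Roy [22] connect local entropy with PAC-Bayes bounds and privacy.

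Several of our tools are borrowed. The control interpretation of local entropy appears in [23], and the drift in version E is Föllmer's [9]. Stabilizing a minimizer by random perturbation is the idea of follow-the-perturbed-leader [24]. Lemma 4 is an information bound of the type in [25]. Lemma 5 is a tracing argument in the style of [26], [27], and the grouping in Corollary 3 is sample-and-aggregate [28]. To our knowledge, the averaging inequality of Lemma 2, the resulting guarantee, and the nonconvex converses are new.

## 7 Conclusion

For similar clients, flatness governs how many clients private nonconvex learning requires, and clip-and-noise averaging with sharpness-aware updates nearly attains that number.

The results have limits. Accuracy assumes near-global local optimization, so it is not a polynomial-time guarantee. The requirements on $m$ and $\Delta$ are probably not tight. Version S is shown to be only polynomially close to instance-optimal. The scales $\sigma,s,\lambda$ are treated as public, and we do not account for tuning them. Finally, we study Gaussian sharpness and make no claim about the one-step ascent rule of [4].

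## Appendix A: Convergence Analysis of DP-FedFlat

### A.1 Notation

Let $Q_*^t$ minimize $J_L(\,\cdot\,;x_t,s_t)$ over the chosen family, and put $e_i^t=J_L(Q_i^t;x_t,s_t)-V(x_t,s_t)\ge0$. We use the Donsker–Varadhan inequality
$$\mathbb E_QZ\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^Z.\tag{6}$$

### A.2 Useful Lemmas

**Lemma 3 (Moments).** Let $\mathrm{KL}(Q\|\mathcal N(0,I))\le k$, where $k\ge1$. Then, for every unit vector $w$,
$$\|\operatorname{mean}(Q)\|^2\le2k,\qquad\mathbb E_Q\langle w,y\rangle^2\le6k,\qquad\|\operatorname{Cov}(Q)-I\|_F^2\le24k^2 .$$

*Proof.* The second bound follows from (6) and $\mathbb Ee^{\langle w,g\rangle^2/4}=\sqrt2$. It implies that the covariance eigenvalues $z_j$ are at most $6k$. Gaussians maximize entropy for a given covariance, so
$$2k\ge\|\operatorname{mean}(Q)\|^2+\sum_j(z_j-1-\log z_j).$$
Now use $z-1-\log z\ge(z-1)^2/(2\max\{1,z\})$. ∎

In particular, clipping is inactive under Assumption 3.

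**Proof of Lemma 2 for version E.** Again take $x=0$ and $s=1$. Let $Q_*$ be the Gibbs minimizer, with mean $v^*$. Then $e_i=\lambda\,\mathrm{KL}(Q_i\|Q_*)$. Write $q_i,q_*$ for the densities. For a unit vector $w$, Cauchy–Schwarz and Lemma 3 give
$$\langle w,v_i-v^*\rangle^2\le\int(\sqrt{q_i}-\sqrt{q_*})^2\cdot\int\langle w,y\rangle^2(\sqrt{q_i}+\sqrt{q_*})^2\le\frac{e_i}\lambda\cdot\frac{24}\lambda,\tag{7}$$
since the first integral is at most the KL divergence.

For $u\in[0,\gamma]$, define
$$W(u,y)=V^{\mathrm E}(y,\sqrt{1-u}),\qquad b=-\nabla W/\lambda,\qquad H=\nabla b .$$
These functions are smooth with bounded derivatives. Since $e^{-W/\lambda}$ solves the backward heat equation,
$$\Big(\partial_u+\tfrac12\sum_j\partial_j^2\Big)W=\tfrac\lambda2\|b\|^2,\qquad\Big(\partial_u+\tfrac12\sum_j\partial_j^2\Big)b=-Hb .$$
Let $\tilde Q$ be the Gibbs minimizer at $(y,\sqrt{1-u})$, translated by $-y$ and divided by $\sqrt{1-u}$. Differentiation gives
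$$b=\frac{\operatorname{mean}(\tilde Q)}{\sqrt{1-u}},\qquad H=\frac{\operatorname{Cov}(\tilde Q)-I}{1-u}.$$
By Lemma 3, $\|b\|^2\le4/\lambda$, $\|\bar v-b\|^2\le12/\lambda$ and $\|H\|_F^2\le96/\lambda^2$.

Let $\beta$ be a standard Brownian motion. Put $Y_u=u\bar v+\beta_u$ and $b_u=b(u,Y_u)$, so that $b_0=v^*$. Itô's formula gives $db_u=H(\bar v-b_u)\,du+H\,d\beta_u$. Therefore
$$\mathbb E\|b_u-v^*\|^2\le\frac{2\cdot96\cdot12\,\gamma^2}{\lambda^3}+\frac{2\cdot96\,\gamma}{\lambda^2}\le\frac{200\gamma}{\lambda^2}.$$
A second use of Itô's formula, together with (7), gives
$$\begin{aligned}\mathbb EW(\gamma,Y_\gamma)-W(0,0)&=\lambda\int_0^\gamma\mathbb E\big[\tfrac12\|b_u\|^2-\langle b_u,\bar v\rangle\big]du\le\frac\lambda2\int_0^\gamma\mathbb E\|b_u-\bar v\|^2du\\&\le\frac{200\gamma^2}\lambda+\lambda\gamma\|v^*-\bar v\|^2\le\frac1{\lambda N}\sum_i(200\gamma^2+24\gamma e_i).\end{aligned}$$
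Each summand is at most $4(e_i+8\gamma)^2$. ∎

**Lemma 4 (Bounded Suboptimality).** Under Assumptions 1–3, for all $i$ and $t<T$,
$$\big(\mathbb E(e_i^t)^2\big)^{1/2}\le\tau+\Delta+2\sqrt{\frac{\ell+3}{\lambda m}} .$$

*Proof.* Put $Z=f_i-L_i$. Comparing the client's costs at $Q_i^t$ and $Q_*^t$ gives
$$e_i^t\le\tau+\mathbb E_{Q_i^t}(L-f_i)-\mathbb E_{Q_*^t}(L-f_i)\le\tau+\Delta+|\mathbb E_{Q_i^t}Z|+|\mathbb E_{Q_*^t}Z| .$$
Let $Q$ be either of the two measures, and draw $y\sim Q$. Condition on the data and on the solvers' random coins. Compare $(x_0,\dots,x_t,y)$ with the process that has zero updates and draws $y\sim\mathcal N(x_t,s_t^2I)$. Each round contributes at most $\gamma/\lambda$ to the KL divergence, and the last draw contributes at most $1/\lambda$. The total is at most $(\ell+1)/\lambda$.

In the comparison process, $y$ is independent of the data. There, Assumption 2 gives $\mathbb Ee^{mZ(y)^2}\le1+\int_1^\infty2u^{-2}du=3$. By Jensen's inequality and (6),
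$$\mathbb E(\mathbb E_QZ)^2\le\mathbb EZ(y)^2\le\frac{(\ell+1)/\lambda+\log3}m\le\frac{\ell+3}{\lambda m}.$$
Minkowski's inequality completes the proof. ∎

### A.3 Detailed Proof of Theorem 1

By Lemma 4 and the hypothesis, $\mathbb E(e_i^t+8\gamma)^2\le81\gamma^2$. Apply Lemma 2 conditionally on everything before the noise of round $t$, and sum over $t$:
$$\mathbb EV(x_T,s_T)\le\mathbb EV(x_0,s)+324\,T\gamma^2/\lambda .$$
The function $g\mapsto L(x+s_Tg)$ is $Gs_T$-Lipschitz. Gaussian concentration therefore gives
$$\log\mathbb Ee^{-L(x+s_Tg)/\lambda}\le-\frac{L^{(s_T)}(x)}\lambda+\frac{G^2s_T^2}{2\lambda^2}.$$
Thus $L^{(s_T)}(x)\le V^{\mathrm E}(x,s_T)+G^2s_T^2/(2\lambda)$, and the same holds with $V^{\mathrm S}\ge V^{\mathrm E}$. Finally, $\mathbb EL(\hat\phi)=\mathbb EL^{(s_T)}(x_T)$ and $s_T^2\le s^2e^{-\ell}$. ∎

## Appendix B: Proofs of the Converses

### B.1 Proof of Theorem 3

We may assume $c\le1$.

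**(a)** Let $Q$ be the law of $\tilde\phi$, and let $Q_0$ be the invariant output law. Lemma 1 and the convexity of KL give $\mathrm{KL}(Q\|Q_0)\le\rho n^2$.

Let $Q_r$ be $Q$ conditioned on norm $r$, and let $U_r$ be uniform on that sphere. The conditional laws of $Q_0$ are the $U_r$, so the chain rule gives $\mathbb E_r\mathrm{KL}(Q_r\|U_r)\le\rho n^2$. Hence some $r$ satisfies
$$\mathbb E_{Q_r}L+\lambda\,\mathrm{KL}(Q_r\|U_r)+\frac{\alpha r^2}{B^2d}\le c+\lambda\rho n^2+\alpha\le3 .\tag{8}$$

If $r=0$, then $L(0)\le c+2\alpha$. Taking $s=\min\{B,\alpha/(G\sqrt d)\}$ gives $L^{(s)}(0)\le c+3\alpha$, which proves both parts.

Otherwise put $s=r/\sqrt d$. By (8), $s\le2B/\sqrt\alpha$. Define $Q'$ by drawing a direction from $Q_r$ and, independently, a norm from the law of $s\|g\|$ conditioned on $[r,r+\min\{s,\alpha/G\}]$. Then $\mathbb E_{Q'}L\le\mathbb E_{Q_r}L+\alpha$.

By Stirling's formula, the density of $\|g\|$ on $[\sqrt d,\sqrt d+1]$ is at least a positive absolute constant. The conditioning event thus has probability $\Omega(\min\{1,\alpha/(Gs)\})=\Omega(\Lambda^{-2})$. Therefore
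$$\mathrm{KL}(Q'\|\mathcal N(0,s^2I))\le\mathrm{KL}(Q_r\|U_r)+C_0\log\Lambda .$$
With (8) and $\lambda\kappa=\alpha$, this gives $J_L(Q';0,s)\le c+3\alpha$.

**(b)** The KL term of $Q'$ is at most $k:=4/\lambda=4\kappa/\alpha$. We use Föllmer's theorem [9]: a law with finite relative entropy $k'$ from $\mathcal N(0,I)$ is the law of $\beta_1+\int_0^1b_u\,du$, where $\beta$ is a Brownian motion and $b$ is an adapted drift with $\mathbb E\int_0^1\|b_u\|^2du=2k'$. Apply it to $Q'$ rescaled by $1/s$.

Put $s'=\min\{s,\alpha/(G\sqrt{2k})\}$ and $\theta=(s'/s)^2$, and let
$$x=s\beta_{1-\theta},\qquad v=s\int_0^{1-\theta}b_u\,du .$$
The increment $s(\beta_1-\beta_{1-\theta})$ has law $\mathcal N(0,s'^2I)$ and is independent of $(x,v)$. The omitted drift has expected norm at most $s\sqrt{2k\theta}\le\alpha/G$. Hence $\mathbb EL^{(s')}(x+v)\le c+4\alpha$. Moreover,
$$\frac{\mathbb E\|v\|^2}{s'^2}\le2k\Big(1+\frac{2kG^2s^2}{\alpha^2}\Big)=O(\kappa^2\Lambda^6).\qquad\blacksquare$$

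### B.2 Proof of Theorem 4

**Lemma 5 (Private Directions).** Let $\mu,g_1,\dots,g_n$ be independent $\mathcal N(0,I_d)$ vectors, and let $z_i=\mu+\zeta g_i$, where $0<\zeta\le1$. Let $\theta$ be a unit vector computed from $(z_i)$ under $(\epsilon,\delta)$-DP, with $\epsilon\le1$ and $0<\delta\le(\epsilon/(20n))^2$. Then, for every $M>0$,
$$\Pr\big(|\langle\theta,\mu\rangle|\ge M\big)\le\frac2{M^2}+8n\delta+\frac{2n\epsilon}{M\zeta}.$$

*Proof.* Put $Y=\langle\theta,\mu\rangle$, $S=\sum_i\langle\theta,g_i\rangle$ and $p=1+n/\zeta^2$. Given the data and $\theta$, the vector $\mu$ is Gaussian with covariance $I/p$, and
$$p\big(\mu-\mathbb E[\mu\mid z]\big)=\mu-\sum_ig_i/\zeta .$$
So $\xi=Y-S/\zeta$ has law $\mathcal N(0,p)$.

Let $\psi(y)=y/(M^2+y^2)$. Then $|\psi|\le1/(2M)$, $\psi'\le M^{-2}$ and $0\le y\psi(y)\le1$. Gaussian integration by parts gives $\mathbb E[\xi\psi(Y)]=\mathbb E\psi'(Y)$. Hence
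$$\mathbb E[Y\psi(Y)]\le M^{-2}+\mathbb E[\psi(Y)S]/\zeta.\tag{9}$$

Let $t=\sqrt{2\log(1/\delta)}$, and let $Z_i$ be $\langle\theta,g_i\rangle$ clipped to $[-t,t]$. Let $\theta'$ be the output after $z_i$ is redrawn given $\mu$. Then $\langle\theta',g_i\rangle$ is standard normal and independent of $(\theta',\mu)$. By privacy, the $i$-th term is clipped with probability at most $e^\epsilon\delta+\delta\le4\delta$. The event $E$ that some term is clipped therefore has probability at most $4n\delta$.

Computed with $\theta'$, the variable $\psi(Y)Z_i$ is symmetric, and its positive part has mean at most $1/(2M\sqrt{2\pi})$. Applying privacy to the positive and negative parts gives
$$\mathbb E[\psi(Y)Z_i]\le\frac{(e^\epsilon-e^{-\epsilon})/\sqrt{2\pi}+2\delta t}{2M}\le\frac{\epsilon+2\delta t}{2M}.$$
Outside $E$ we have $S=\sum_iZ_i$, and on $E$ we use $S/\zeta=Y-\xi$. Thus
$$\frac{\mathbb E[\psi(Y)S]}\zeta\le\frac{n(\epsilon+2\delta t)+nt\Pr(E)}{2M\zeta}+\Pr(E)+\frac{\sqrt{p\Pr(E)}}{2M}\le4n\delta+\frac{n\epsilon}{M\zeta}.$$
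The last step uses $\delta t\le\sqrt\delta\le\epsilon/(20n)$ and $p\le2n/\zeta^2$. Since $Y\psi(Y)\ge1/2$ when $|Y|\ge M$, (9) gives the claim. ∎

**Proof of Theorem 4.** We may assume $\alpha<1/14$, since otherwise the claim is trivial. Fix $P$, and write $L=L_P$ and $L^*=L_P^*=L(Ru)$, where $\|u\|=1$ and $0\le R\le B$. Put
$$\zeta=1/\Lambda,\qquad M=(1+n\epsilon/\zeta)/\alpha\le\Lambda^2(1+n\epsilon).$$
If $d\le400M^2$, take $\sigma=0$, $v=Ru$ and $s=\alpha/(G\sqrt d)$. This gives flatness with $K=20\Lambda M$. Assume from now on that $d>400M^2$.

*Step 1: a family of rotated problems.* Write $\hat z=z/\|z\|$. Given $z$, generate the loss $f\circ W\in\mathcal F$, where $f\sim P$ and $W$ is a uniformly random orthogonal map with $W\hat z=u$. Let $P_\mu$ be the law of this loss when $z=\mu+\zeta g$. Its mean is
$$L_\mu(\phi)=\mathbb E_zA(\langle\phi,\hat z\rangle,\|\phi\|),$$
where $A(a,r)$ is the average of $L$ over $\{y:\|y\|=r,\ \langle y,u\rangle=a\}$.

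If $\|\mu\|\ge\sqrt d/2$, then $\mathbb E\|\hat\mu-\hat z\|\le2\zeta\sqrt d/\|\mu\|\le4\zeta$. It follows that $L_\mu(R\hat\mu)\le L^*+4\alpha$.

*Step 2: a good output with little correlation.* Draw $\mu\sim\mathcal N(0,I)$ and run the learner on $P_\mu$. Chebyshev's inequality gives $\Pr(\|\mu\|<\sqrt d/2)\le4/d\le\alpha$, so $\mathbb EL_\mu(\tilde\phi)\le L^*+6\alpha$.

The output is a private function of $(z_i)$. By Lemma 5 and Markov's inequality, the following hold together with probability at least $1-6\alpha$:
$$\|\mu\|\ge\sqrt d/2,\qquad r:=\|\tilde\phi\|\le B\sqrt{d/\alpha},\qquad|\langle\tilde\phi,\mu\rangle|\le Mr .$$
Conditioning a $[0,1]$-valued variable on an event of probability $1-q$ raises its mean by at most $q$. We can therefore fix an outcome that satisfies these three bounds and has $L_\mu(\tilde\phi)\le L^*+12\alpha$. If $r=0$, take $\sigma=0$, $v=0$ and $s=\alpha/(G\sqrt d)$, and we are done.

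Otherwise draw a fresh $z=\mu+\zeta g$. With probability at least $1-2\zeta^2\ge1-\alpha$, both $\zeta|\langle g,\hat\mu\rangle|\le1$ and $\zeta|\langle g,\tilde\phi\rangle|\le r$. On this event,
$$|\langle\tilde\phi,\hat z\rangle|\le\frac{(M+1)r}{\sqrt d/2-1}\le\frac{4Mr}{\sqrt d}.$$
Hence some $a$ has $|a|\le4Mr/\sqrt d\le r/5$ and $A(a,r)\le L^*+13\alpha$.

*Step 3: from a sphere to Gaussian noise.* Put
$$b=\sqrt{r^2-a^2},\qquad\nu=\frac b{\sqrt{d-1}},\qquad s=\min\Big\{\nu,\frac\alpha{3G}\Big\},\qquad\sigma^2=\nu^2-s^2 .$$
Then $|a|\le5M\nu$ and $\nu\le2B/\sqrt\alpha$. Let $x=\sigma g'$ for a standard Gaussian $g'$, and let $\omega$ be the direction of the projection of $g'$ onto $u^\perp$. Define $v$ by
$$x+v=au+\sigma\sqrt{d-1}\,\omega .$$
A standard Gaussian vector in dimension $j$ has norm within mean square $2$ of $\sqrt j$. So $\mathbb E\|v\|^2\le a^2+3\sigma^2\le26M^2\nu^2$.

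The component $y$ of $x+v+sg$ in $u^\perp$ is rotation-invariant in that subspace. It satisfies $\mathbb E\|y\|^2=b^2$ and
$$\operatorname{Var}\|y\|^2=(d-1)(4\sigma^2s^2+2s^4)\le4s^2b^2 .$$
Thus $\mathbb E(\|y\|-b)^2\le4s^2$, and $x+v+sg$ is within expected distance $\sqrt5\,s$ of $au+by/\|y\|$. The latter point is uniform on the sphere that defines $A(a,r)$. Hence $\mathbb EL^{(s)}(x+v)\le L^*+14\alpha$.

We may therefore take
$$K=6M\nu/s\le6M\max\{1,6GB\alpha^{-3/2}\}=O(\Lambda^4(1+n\epsilon)).\qquad\blacksquare$$
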